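# THE DETERMINANT PORTMANTEAU TEST IS BAHADUR OPTIMAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near the null hypothesis, the log-determinant portmanteau statistic of Mahdi and McLeod is equivalent to a weighted sum of squared residual autocorrelations. This paper asks whether the determinant contributes anything beyond the weights. For a Gaussian VARMA model fitted to $n$ observations and any number of lags $m\to\infty$ with $m=o(n)$, the determinant test is shown to have the largest possible exact Bahadur slope against stationary Gaussian alternatives. The log p-values of Hosking's test and of the weighted test are only of order $n/\sqrt m$, and their constants are found. Among traces of functions of the residual correlation matrix, only the log-determinant is optimal. The main tool is a finite-sample inequality that bounds exponential moments of the statistic by moments of independent Wilks variables.

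## 1 Introduction

Suppose the Gaussian VARMA$(p,q)$ model
$$\Phi(B)Z_t=\Theta(B)a_t,\qquad a_t\ \text{independent } N(0,\Gamma),$$
is fitted to $k$-dimensional observations $Z_1,\dots,Z_n$. Here $\Phi(0)=\Theta(0)=I$, and the coefficient vector $\beta$ ranges over a compact set $\mathcal B$ on which $\det\Phi(z)\det\Theta(z)\ne0$ for $|z|\le1$.

Presample values are set to zero, both in fitting and in simulating the model. With $\Theta(z)^{-1}\Phi(z)=\sum_i\Pi_i(\beta)z^i$, the residuals are
$$e_t(\beta)=\sum_{i<t}\Pi_i(\beta)Z_{t-i},\qquad t=1,\dots,n.$$
For $\theta=(\beta,\Gamma)$, let $P_\theta$, with density $p_\theta$, be the law under which they are independent $N(0,\Gamma)$. Let $\hat\theta=(\hat\beta,\hat\Gamma)$ be a maximum likelihood estimate and put $\hat e=e(\hat\beta)$.

Every series of length $n$ is extended by zeros, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Define
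$$C_\ell(x,y)=n^{-1}\sum_t x_ty_{t-\ell}',\qquad C_\ell(x)=C_\ell(x,x),\qquad T_m(x)=\big(C_{j-i}(x)\big)_{0\le i,j\le m}.$$
Replacing each block $C_\ell$ by $\hat R_\ell=C_0^{-1/2}C_\ell C_0^{-1/2}$ gives the correlation matrix $\hat{\mathfrak R}_m$. The statistic of Mahdi and McLeod (2012) is
$$\mathfrak D_m=-n\log\det\hat{\mathfrak R}_m,$$
evaluated at $x=\hat e$. It is taken to be infinite if $T_m$ is singular.

Let $\Sigma_\ell(x)$ be the Yule–Walker prediction error covariance of order $\ell$. This is the smallest value of $n^{-1}\sum_t(A(B)x)_t(A(B)x)_t'$ over matrix polynomials of degree at most $\ell$ with $A(0)=I$. Since $\det T_m=\prod_{\ell=0}^m\det\Sigma_\ell$,
$$\mathfrak D_m=n\sum_{\ell=1}^m h_\ell,\qquad h_\ell=\log\frac{\det C_0}{\det\Sigma_\ell},\qquad 0\le h_1\le\dots\le h_m. \tag{1}$$

The Monte-Carlo p-value of a statistic $S$, with unlimited replications, is
$$\mathsf p(S)=P_\theta(S\ge s)\quad\text{at }\theta=\hat\theta,\ s=S_{\rm observed}.$$
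The limit of $-2n^{-1}\log\mathsf p(S)$ under a fixed alternative is the *exact slope* of the test (Bahadur, 1971). A test with slope $c$ needs about $2c^{-1}\log(1/\alpha)$ observations to reject at a small level $\alpha$.

Earlier work is reviewed below. Section 2 bounds the null distribution of $\mathfrak D_m$. Section 3 proves optimality and treats the competing tests, and Section 4 gives an example.

### 1.1 Determinant and quadratic portmanteau tests

The determinant test was introduced for $k=1$ by Peña and Rodríguez (2002, 2006). Its usual competitors have the form
$$Q_w=n\sum_{\ell=1}^m w_\ell\|\hat R_\ell\|^2. \tag{2}$$
The tests of Hosking (1980) use $w_\ell=1$ or $w_\ell=n/(n-\ell)$.

Mahdi and McLeod (2012) found by simulation that $\mathfrak D_m$ is often much more powerful than Hosking's test. They also showed that, under the null hypothesis and for fixed $m$, $\mathfrak D_m/m$ is asymptotically equivalent to (2) with $w_\ell=(m+1-\ell)/m$. Fisher and Gallagher (2012) proposed using these weights directly in the univariate case. First-order local theory cannot separate their statistic from the determinant. Exact slopes do.

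### 1.2 Exact slopes for time series

Hong (1996) and Patilea and Raïssi (2013) compared portmanteau tests using slopes computed from limiting null distributions. Exact slopes require large deviations. Results for Gaussian quadratic forms and for the periodogram are given by Bercu, Gamboa and Rouault (1997) and Gamboa, Rouault and Zani (1999). Kakizawa (2005) found exact slopes of some spectral tests, and Boucheron and Gassiat (2006) studied optimal error exponents for testing the order of a scalar autoregression.

The pattern found here has a multinomial precedent. There the likelihood ratio test is optimal (Hoeffding, 1965), while Pearson's test has Bahadur efficiency zero when the number of cells grows (Quine and Robinson, 1985).

No corresponding result seems to be known for determinant tests, even when $k=1$. The obstacle is the growth of $m$. Spectral entropy is not weakly continuous, so a large deviation principle for the periodogram does not give the required upper bound.

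## 2 The null distribution

The following theorem holds in finite samples and in every dimension. For $\ell\le m$, let $\Lambda_\ell$ be a Wilks variable, that is, a product of independent
$$\text{Beta}\big((n-\ell k-i+1)/2,\ k/2\big)\ \text{variables},\qquad i=1,\dots,k.$$

**Theorem 1.** *Let the statistics be computed from independent $N(0,\Gamma)$ vectors $a_1,\dots,a_n$, with $k(m+1)\le n$. Let $s\ge0$ and let $\nu$ be a positive integer, with $\nu\ge k$ if $s>0$. If $2s+\nu(m+1)\le n-k$, then*
$$E\exp\Big(sh_m+\frac{\nu\,\mathfrak D_m}{2n}\Big)\le(2km)^{1/4}\prod_{\ell=1}^mE\,\Lambda_\ell^{-s-\nu(m+1-\ell)/2}. \tag{3}$$
*Consequently, if $n_1=n-k(m+2)>0$ and $y\ge k^2m/n_1$,*
$$P(\mathfrak D_m\ge nmy)\le P(h_m\ge y)\le(2km)^{1/4}\Big(\frac{eny}{k^2m}\Big)^{k^2m/2}e^{-n_1y/2}. \tag{4}$$

The proof replaces the backshift by a Haar orthogonal matrix. Bykhovskaya and Gorin (2022a,b) used this replacement to obtain asymptotic couplings for cointegration tests of fixed order. The independence in Step 1 is a version of results of Killip and Nenciu (2004) and Gamboa, Nagel and Rouault (2017). The new ingredient is the inequality between the two models in Step 2.

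**Proof.** By invariance, take $\Gamma=I$. Let $G$ be the $n\times k$ matrix with rows $a_t'$, and let $O$ be an independent Haar matrix in $O(n)$. Put $T=nT_m(a)$. Let $\tilde T_\ell$ be the Gram matrix of $[G,OG,\dots,O^\ell G]$, which is also block Toeplitz, and put $\tilde T=\tilde T_m$.

*Step 1: the Haar model.* Let $V_\ell$ be the column space of $[G,\dots,O^{\ell-1}G]$, with $V_0=\{0\}$. Condition on $G$ and on the restriction of $O$ to $V_{\ell-1}$. These determine $V_\ell$.

The matrix $O$ then maps $V_\ell\ominus V_{\ell-1}$ to a uniformly distributed $k$-dimensional subspace of $(OV_{\ell-1})^\perp$. The latter space has dimension $n-(\ell-1)k$ and contains $V_\ell^\perp$, which has dimension $n-\ell k$. Projection onto $V_\ell^\perp$ therefore multiplies squared $k$-dimensional volume by a variable with the law of $\Lambda_\ell$ (Muirhead, 1982, §10.5).

The component of $O^\ell G$ orthogonal to $V_\ell$ is obtained by applying $O$, and then this projection, to the component of $O^{\ell-1}G$ orthogonal to $V_{\ell-1}$. Hence
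$$\det\tilde T_\ell/\det\tilde T_{\ell-1}=\det(G'G)\,\Lambda_1\cdots\Lambda_\ell, \tag{5}$$
with $G,\Lambda_1,\dots,\Lambda_m$ independent.

*Step 2: comparison of Laplace transforms.* We show that, for every real matrix $A=[A_0,\dots,A_m]$ with $\nu\times k$ blocks,
$$Ee^{-\operatorname{tr}(ATA')/2}\le(2km)^{1/4}\,Ee^{-\operatorname{tr}(A\tilde TA')/2}. \tag{6}$$

Write $A(z)=\sum A_iz^i$. By the matrix Fejér–Riesz theorem (Rosenblatt, 1958),
$$I+A(z)^*A(z)=F(z)^*F(z),\qquad |z|=1,$$
where $F$ is a $k\times k$ polynomial of degree at most $m$ that is nonsingular for $|z|\le1$. With $N=km$, write
$$f(z)=\frac{\det F(z)}{\det F(0)}=\prod_{i=1}^N(1-\lambda_iz),\qquad|\lambda_i|<1.$$
Since $|f(e^{i\omega})|$ is even in $\omega$, uniqueness of the scalar factorization shows that $f$ has real coefficients.

By Parseval's identity, every real or complex series $x$ of length $n$ satisfies
$$\|x\|^2+\sum_t\|(A(B)x)_t\|^2=\sum_t\|(F(B)x)_t\|^2\ge\sum_{t=1}^n\|(F(B)x)_t\|^2.$$
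The last form comes from a block triangular map, so its determinant is $|\det F(0)|^{2n}$. Also $\operatorname{tr}(ATA')=\sum_t\|(A(B)a)_t\|^2$. Thus the left side of (6) is at most $|\det F(0)|^{-n}$.

In the Haar model, $\operatorname{tr}(A\tilde TA')=\|\sum_iO^iGA_i'\|^2$. If $\zeta_1,\dots,\zeta_n$ are the eigenvalues of $O$, then
$$E\big(e^{-\operatorname{tr}(A\tilde TA')/2}\mid O\big)=\prod_{j=1}^n|\det F(\zeta_j)|^{-1}=\frac{|\det F(0)|^{-n}}{\det f(O)}.$$
Here $\det f(O)>0$, because $\det f(tO)$ is real and nonzero for $0\le t\le1$.

For $N\le n$, the classical identity
$$E\prod_{i=1}^N\det(I-\lambda_iO)^{-1}=\kappa^{-1},\qquad\kappa=\prod_{i\le j}(1-\lambda_i\lambda_j),$$
holds. It follows by expanding in Schur functions with Cauchy's identity. The Haar mean of a Schur function with at most $n$ parts is one if all its parts are even and zero otherwise, and Littlewood's identity sums the remaining terms (Macdonald, 1995, §§I.5, VII.3).

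It remains to bound $\kappa$. Let $\alpha_1,\dots,\alpha_N\in(-1,1)$ be the partial autocorrelations of the scalar autoregression with polynomial $f$. The two standard expressions for its covariance determinant give
$$\prod_{i,j}(1-\lambda_i\lambda_j)=\prod_i(1-\alpha_i^2)^i.$$
The Levinson recursion gives $f(1)=\prod(1-\alpha_i)$ and $f(-1)=\prod(1-(-1)^i\alpha_i)$. Since $\prod(1-\lambda_i^2)=f(1)f(-1)$,
$$\kappa^2=\prod_{i=1}^N(1-\alpha_i^2)^i(1-\alpha_i)\big(1-(-1)^i\alpha_i\big).$$
A factor with odd $i$ is at most one. A factor with even $i$ is at most $\exp(-i\alpha_i^2-2\alpha_i)\le e^{1/i}$. Hence $\kappa^2\le(2N)^{1/2}$, which proves (6).

*Step 3: integration over $A$.* For a positive definite matrix $S$ of order $k(m+1)$, let $\Sigma^{-1}$ be the leading $k\times k$ block of $S^{-1}$. Then
$$\Psi(S):=(\det\Sigma)^{-s}(\det S)^{-\nu/2}=c\int\det(A_0'A_0)^s\,e^{-\operatorname{tr}(ASA')/2}\,dA,$$
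with $c>0$ independent of $S$. Indeed, under the normalized Gaussian weight the rows of $A_0$ are independent $N(0,\Sigma^{-1})$. For singular $S$ the integral is infinite, by monotone convergence, and we set $\Psi(S)=\infty$. Integrating (6) gives
$$E\Psi(T)\le(2km)^{1/4}E\Psi(\tilde T).$$

Put $U=\det(G'G)^{-s-\nu(m+1)/2}$, which has finite mean by hypothesis. From (1) and (5),
$$\Psi(T)=Ue^{sh_m+\nu\mathfrak D_m/(2n)},\qquad\Psi(\tilde T)=U\prod_\ell\Lambda_\ell^{-s-\nu(m+1-\ell)/2}.$$
The $h_\ell$ depend only on $G(G'G)^{-1/2}$, which is independent of $G'G$. Cancelling $EU$ proves (3).

*Step 4: the tail.* Take $\nu=k$, $u=k^2m/y$ and $s=(n_1-u)/2$. Each of the $km$ beta variables contributes to (3) a factor
$$\frac{\Gamma(x_0)\,\Gamma(x_1+k/2)}{\Gamma(x_0+k/2)\,\Gamma(x_1)},\qquad x_0=\frac{u+k-i+1}2,\quad x_1=\frac{n-\ell k-i+1}2.$$
The digamma function satisfies $\psi(x+k/2)-\psi(x)\le k\psi'(x)/2\le k/(2x-1)$ for $x>1/2$. Integrating over $[x_0,x_1]$ bounds each factor by $(n/u)^{k/2}$. Since $\mathfrak D_m\ge0$, Markov's inequality gives (4). ∎

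*Remark 1.* Fix $k$ and $m$, take $s=0$, and let $\nu/(2n)\to t<1/(2m+2)$. The product in (3) tends to $\prod_{\ell=1}^m(1-2t\ell)^{-k^2/2}$. This is the moment generating function of the limit law of Mahdi and McLeod (2012) for $p=q=0$, so in this limit only the factor $(2km)^{1/4}$ is lost.

### 2.1 Fitted models

From now on $k,p,q$ are fixed. Let $\Omega$ be the product of $\mathcal B$ with any compact set of positive definite matrices. An unsubscripted $C$ is a constant that may change from line to line.

By compactness, the coefficients of $\Theta^{-1}\Phi$ and of its inverse decay geometrically, uniformly on $\mathcal B$, and
$$\|e(\beta)-e(\beta')\|\le C\|\beta-\beta'\|\,\|e(\beta)\|. \tag{7}$$

The next lemma transfers tail bounds from innovations to residuals. It uses the maximized-likelihood argument of universal coding (Shtarkov, 1987). Let $d$ be the number of parameters, and put $\mathcal G_K=\{x:K^{-1}I\le C_0(x)\le KI\}$.

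**Lemma 1.** *For each $\gamma>0$ there are $K$ and $C$ such that, for all $\theta_0\in\Omega$, all Borel sets $\mathcal E$ and $0<\delta\le1/n$,*
$$P_{\theta_0}(\hat e\in\mathcal E)\le Ce^{-\gamma n}+C\delta^{-d}\sup_\Gamma P\{\operatorname{dist}(a,\mathcal E\cap\mathcal G_K)\le C\delta\sqrt n\},$$
*where $a$ is $N(0,\Gamma)$ white noise.*

**Proof.** By (7) and a chi-square bound, $\sup_\beta\|e(\beta)\|^2\le Cn$ outside an event of probability $e^{-\gamma n}$.

Fix $\beta$ and a unit vector $u$. Given the past, $u'e_t(\beta)$ is normal with variance bounded below. The joint density of these $n$ variables is therefore at most $C^n$, and their norm is below $2\eta\sqrt n$ with probability at most $(C\eta)^n$. Take $\eta$ small, and use (7) with a net of pairs $(\beta,u)$ whose size does not depend on $n$. This gives $P_{\theta_0}(\hat e\notin\mathcal G_K)\le Ce^{-\gamma n}$ for some $K$.

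Now choose a $\delta$-net of $\mathcal B\times\{K^{-1}I\le\Gamma\le KI\}$ with at most $C\delta^{-d}$ points. Recall that $\hat\Gamma=C_0(\hat e)$. If $\hat e\in\mathcal G_K$, the net point $\theta=(\beta,\Gamma)$ nearest to $\hat\theta$ satisfies
$$\|e(\beta)-\hat e\|\le C\delta\sqrt n,\qquad p_{\theta_0}(Z)\le p_{\hat\theta}(Z)\le e^{Cn\delta}p_\theta(Z).$$
Integrate over $\{\hat e\in\mathcal E\cap\mathcal G_K\}$ and sum over the net. ∎

**Lemma 2.** *If $m=o(n)$ and $y>0$, the residual statistic satisfies*
$$\sup_{\theta\in\Omega}P_\theta(\mathfrak D_m\ge nmy)\le e^{-ny/2+o(n)}.$$

**Proof.** Apply Lemma 1 with $\gamma=y$ and $\mathcal E=\{h_m\ge y\}$. For $x\in\mathcal E\cap\mathcal G_K$, let $\ell$ be the first lag with $h_\ell(x)\ge y$.

At each order below $\ell$, the forward and backward error covariances are at most $C_0$ and have determinant at least $e^{-y}\det C_0$. They are therefore at least $e^{-y}C_0$.

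In the recursion of Whittle (1963), the errors of the next order are obtained by regressing the forward and lagged backward errors on each other. These regression matrices have operator norm at most $Ke^{y/2}$. So the operator norms of the coefficients of the optimal filter $A$ of order $\ell$ sum to at most $L^m$, where $L=1+Ke^{y/2}$.

Take $\delta=L^{-m}/n$. If $\|a-x\|\le C\delta\sqrt n$, applying the same filter $A$ to $a$ gives
$$\det\Sigma_\ell(a)\le\det\Sigma_\ell(x)+O(1/n)\le e^{-y}\det C_0(a)+O(1/n).$$
Hence $h_m(a)\ge y-O(1/n)$. Now use (4), noting that $\log\delta^{-d}$ and $m\log(n/m)$ are both $o(n)$. ∎

## 3 Power comparisons

An *alternative* will mean a strictly stationary, ergodic, mean-zero process with finite variance and the following properties.

- Its linear one-step prediction error covariance $\Sigma_\infty$ is nonsingular.
- If $\Gamma_\ell(\beta)$ denotes the autocovariances of $\Theta(B)^{-1}\Phi(B)Z_t$, then $\det\Gamma_0(\beta)$ has a unique minimizer $\beta_*\in\mathcal B$.
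- The model is inadequate, in the sense that
$$\mathcal K=\log\det\Gamma_0(\beta_*)-\log\det\Sigma_\infty>0.$$

Put $\theta_*=(\beta_*,\Gamma_0(\beta_*))$. Let $R_\ell$ and $\mathfrak R_m$ be the population versions of $\hat R_\ell$ and $\hat{\mathfrak R}_m$ at $\beta_*$.

Lower bounds on null probabilities will come from the usual change of measure. If $\mathbb Q_n(\mathcal E_n)\to1$, $c_n\to\infty$, and $c_n^{-1}\log(d\mathbb Q_n/dP_n)\to1$ in $\mathbb Q_n$-probability, then
$$P_n(\mathcal E_n)\ge e^{-c_n(1+o(1))}. \tag{8}$$

### 3.1 The determinant test

**Theorem 2.**

*(a) If $m\to\infty$ and $m=o(n)$, then under every alternative, almost surely,*
$$\liminf -2n^{-1}\log\mathsf p(\mathfrak D_m)\ge\mathcal K.$$

*(b) If the alternative is also Gaussian, the limit exists and equals $\mathcal K$. No test does better: any p-values $\mathsf p_n$ with $P_{\theta_*}(\mathsf p_n\le\alpha)\le\alpha$ for all $\alpha$ satisfy $\limsup-2n^{-1}\log\mathsf p_n\le\mathcal K$ almost surely.*

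*(c) If $p=q=0$ and $m$ is fixed, the exact slope under every alternative is $-m^{-1}\log\det\mathfrak R_m$. It equals $\mathcal K$ exactly when the best linear predictor of $Z_t$ uses only $Z_{t-1}$.*

The universal upper bound in (b) is the inequality of Raghavachari (1970). Its short proof is included.

**Proof.** (a) For a series $x$, put $x_t^{(i)}=x_{t-i}1\{i<t\le n\}$. Then
$$C_\ell(e(\beta))=\sum_{i,j\ge0}\Pi_i(\beta)\,C_\ell(Z^{(i)},Z^{(j)})\,\Pi_j(\beta)'. \tag{9}$$
Each middle factor converges by the ergodic theorem and is bounded by $n^{-1}\sum_{t=1}^n\|Z_t\|^2$. So, for fixed $\ell$, $C_\ell(e(\beta))\to\Gamma_\ell(\beta)$ uniformly in $\beta$, almost surely. It follows that $\hat\theta\to\theta_*$ and that $h_\ell(\hat e)$ tends to its population value $h_\ell^*$.

A causal, causally invertible filter with leading coefficient $I$ does not change $\Sigma_\infty$. Hence $h_\ell^*\uparrow\mathcal K$. By (1), $\mathfrak D_m\ge n(m-\ell)h_\ell$ for each fixed $\ell$, so
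$$\liminf\mathfrak D_m/(nm)\ge\mathcal K. \tag{10}$$
Apply Lemma 2 with any $y<\mathcal K$.

(b) Let $\mathbb Q$ be the alternative and $q_n$ the density of its first $n$ observations. The quadratic form in $q_n(Z)$ is $\chi^2_{nk}$, and the log-determinant of the covariance matrix is $n\log\det\Sigma_\infty+o(n)$. Together with $C_0(e(\beta_*))\to\Gamma_0(\beta_*)$, this gives
$$n^{-1}\log(q_n/p_{\theta_*})(Z)\to\mathcal K/2\quad\text{almost surely}. \tag{11}$$
For $\eta>0$,
$$\mathbb Q\big(\mathsf p_n\le e^{-n(\mathcal K/2+2\eta)},\ q_n/p_{\theta_*}\le e^{n(\mathcal K/2+\eta)}\big)\le e^{-n\eta}.$$
The Borel–Cantelli lemma proves the upper bound.

That bound applies to the p-value $\mathsf p_*$ of $\mathfrak D_m$ computed under $P_{\theta_*}$. Choose $H\ge1$ with $P_{\theta_*}(\|Z\|^2>Hn)\le e^{-\mathcal Kn}$. On $\{\|Z\|^2\le Hn\}$, we have $p_{\theta_*}/p_\theta\le\exp(CHn\|\theta-\theta_*\|)$ for $\theta$ near $\theta_*$. Hence
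$$\mathsf p_*\le e^{o(n)}\mathsf p(\mathfrak D_m)+e^{-\mathcal Kn},$$
and the upper bound holds for $\mathsf p(\mathfrak D_m)$ too.

(c) The null law does not depend on $\Gamma$. For $y'>y>0$, consider $k$ independent Gaussian AR(1) series with coefficient $\phi$, where $-k\log(1-\phi^2)=y'$. For this process, $\mathcal K=y'$ and $\mathfrak D_m/(nm)\to y'$. Combining (8), (11) and (4) gives
$$-2n^{-1}\log P(\mathfrak D_m\ge nmy)\to y.$$
Under the given alternative, $\mathfrak D_m/(nm)$ tends to $m^{-1}\sum_{\ell\le m}h_\ell^*=-m^{-1}\log\det\mathfrak R_m$, which is therefore the slope. It equals $\mathcal K$ exactly when $h_1^*=\mathcal K$. ∎

*Remark 2.* Lemma 2 is uniform in $\theta$. So (a) also holds for the p-value maximized over $\Omega$ (Dufour, 2006), which is valid on $\Omega$ in finite samples.

### 3.2 Quadratic tests

Let the weights in (2) be nonnegative and uniformly bounded, with $w_\ell\to1$ for each fixed $\ell$. Put $W=\sum_{\ell\le m}w_\ell$ and assume $\liminf W/m>0$. Hosking's tests have $W\sim m$, and the triangular weights have $W\sim m/2$.

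**Theorem 3.** *Let $m\to\infty$ and $m=o(n)$. Under a Gaussian alternative with bounded spectral density, in probability,*
$$-\frac{2\sqrt W}{n}\log\mathsf p(Q_w)\to\rho:=\Big(\sum_{\ell\ge1}\|R_\ell\|^2\Big)^{1/2}.$$
*In particular, the exact slope of $Q_w$ is zero, and*
$$\frac{\log\mathsf p(Q_w)}{\log\mathsf p(\mathfrak D_m)}=\frac{\rho+o_p(1)}{\mathcal K\sqrt W}. \tag{12}$$

**Proof.** Let $\mathbf c(x,y)=(\sqrt{w_\ell}\,C_\ell(x,y))_{\ell=1}^m$. This array is bilinear in $(x,y)$, and
$$\|\mathbf c(x,y)\|\le\sqrt W\,\|x\|\,\|y\|/n. \tag{13}$$

*Step 1: the observed value.* The process is Gaussian with bounded spectral density, so each entry of $C_\ell(Z^{(i)},Z^{(j)})$ has variance at most $C/n$. Its mean is the corresponding autocovariance multiplied by a number within $(\ell+i+j)/n$ of one. The autocovariances are square summable, so (9) gives
$$E\sup_\beta\Big(\sum_{\ell=0}^m\|C_\ell(e(\beta))-\Gamma_\ell(\beta)\|^2\Big)^{1/2}\le C\sqrt{m/n}.$$
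By Parseval's identity, $\beta\mapsto(\Gamma_\ell(\beta))_\ell$ is continuous in the square-sum norm. Hence $Q_w/n\to\rho^2$ in probability.

By monotonicity of tail probabilities, it now suffices to prove, for each $r>0$,
$$-2n^{-1}\sqrt W\log P_\theta(Q_w\ge nr^2)\to r\quad\text{uniformly on }\Omega. \tag{14}$$

*Step 2: upper bound on the null probability.* Use Lemma 1 with $\delta=1/n$. By (13), the perturbation in that lemma changes $(Q_w/n)^{1/2}$ by $o(1)$. Also $\log n\ll n/\sqrt W\ll n$. It is therefore enough to treat $N(0,I)$ white noise $a$.

For a suitable $C$, the set
$$\mathcal A=\Big\{x:\ \|C_0(x)-I\|^2+\sum_{\ell=1}^m\|C_\ell(x)\|^2\le Cm/n\Big\}$$
has probability at least $1/2$. Let $0<r'<r$ and $\epsilon=r'/\sqrt W$. By Gaussian isoperimetry (Borell, 1975), with probability at least $1-e^{-n\epsilon/2}$ we can write $a=x+v$ with $x\in\mathcal A$ and $\|v\|^2\le n\epsilon$.

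On $\mathcal A$, $\|T_m(x)\|_{\rm op}\le1+Cm/\sqrt n$. Since $nT_m(x)$ is the Gram matrix of $m+1$ consecutive shifts of $x$,
$$\|\mathbf c(x,v)\|^2+\|\mathbf c(v,x)\|^2\le C\epsilon\|T_m(x)\|_{\rm op}\le C\big(m^{-1/2}+\sqrt{m/n}\big)\to0.$$
Moreover $\|\mathbf c(x,x)\|\to0$, $C_0(a)\to I$, and $\|\mathbf c(v,v)\|\le r'$ by (13). So $Q_w<nr^2$ on this event for large $n$. Let $r'\uparrow r$.

*Step 3: lower bound on the null probability.* Take any sequence $\theta=(\beta_0,\Gamma)$ in $\Omega$, and let $r'>r$ and $\epsilon=r'/\sqrt W$. Let $\mathbb Q_n$ be the law under which the vectors $b_t=e_t(\beta_0)$ are independent $N(\mu,\Gamma)$, where $\mu'\Gamma^{-1}\mu=\epsilon$. Under $\mathbb Q_n$, $\log(d\mathbb Q_n/dP_\theta)$ is $N(n\epsilon/2,n\epsilon)$.

Write $e(\beta)=\sum_i\Xi_i(\beta)b^{(i)}$, where $\Xi_0=I$ and the $\Xi_i$ decay geometrically, uniformly in $\beta$ and $\beta_0$. Since $\epsilon\to0$,
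$$C_0(e(\beta))=\Gamma+\sum_{i\ge1}\Xi_i(\beta)\Gamma\,\Xi_i(\beta)'+o_p(1)$$
uniformly in $\beta$. As $\hat\beta$ minimizes the determinant of this matrix, $\Xi_i(\hat\beta)\to0$ in probability for $i\ge1$, and $C_0(\hat e)=\Gamma+o_p(1)$.

The entries of $C_\ell(b^{(i)},b^{(j)})$ have variance at most $C/n$, and their means are bounded by $C(\epsilon+1\{\ell=i-j\})$. Hence $E\|\mathbf c(b^{(i)},b^{(j)})\|^2\le C$ for all $i,j$. Bilinearity and geometric decay now give
$$\mathbf c(\hat e,\hat e)=\mathbf c(b,b)+o_p(1)=(\sqrt{w_\ell}\,\mu\mu')_{\ell=1}^m+o_p(1).$$
Thus $Q_w/n\to W\epsilon^2=(r')^2$ under $\mathbb Q_n$. Apply (8) with $c_n=n\epsilon/2$ and let $r'\downarrow r$. This proves (14). ∎

*Remark 3.* Step 3 explains the difference between the tests. A chance shift in level carrying a fraction of order $m^{-1/2}$ of the variance appears at all $m$ lags. It inflates a quadratic statistic as much as a fixed alternative does. In $\hat{\mathfrak R}_m$ its main effect is on a single eigenvalue, which the logarithm discounts.

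### 3.3 Other functions of the correlation matrix

The determinant and the triangularly weighted statistic are both multiples of $\operatorname{tr}\varphi(\hat{\mathfrak R}_m)$, with $\varphi(x)=-\log x$ and $\varphi(x)=(x-1)^2$ respectively. Optimality singles out the first choice.

**Theorem 4.** *Let $p=q=0$, $m\to\infty$ and $m^2=o(n)$, and let $\varphi$ be continuous on $(0,\infty)$. The test that rejects for large $\operatorname{tr}\varphi(\hat{\mathfrak R}_m)$ has slope $\mathcal K$ against every Gaussian alternative if and only if*
$$\varphi(x)=-c_1\log x+c_2x+c_3,\qquad c_1>0.$$

**Proof.** Since $\operatorname{tr}\hat{\mathfrak R}_m=k(m+1)$, such a $\varphi$ gives the determinant test, and Theorem 2 applies.

Conversely, take distinct positive numbers $x_1,\dots,x_r$ that include $1/2$, $1$ and $2$. Take positive weights $v_i$ with $\sum v_i=\sum v_ix_i=1$. Consider $k$ independent Gaussian series whose normalized spectral density is an even step function, equal to $x_i$ on a fraction $v_i$ of the frequencies. For this alternative, $\mathcal K(v)=-k\sum v_i\log x_i$.

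The moment bounds in Step 1 of Theorem 3 give $E\|T_m(Z)-\mathfrak R_m\|^2=O(m^2/n)$. So $\|\hat{\mathfrak R}_m-\mathfrak R_m\|_{\rm op}\to0$ in probability. Szegő's eigenvalue theorem (Grenander and Szegő, 1958) then gives
$$S:=\frac{\operatorname{tr}\varphi(\hat{\mathfrak R}_m)}{k(m+1)}\to J(v):=\sum v_i\varphi(x_i).$$

Suppose $J(v)<t<J(v')$. By (8) and (11) applied to $v'$, the event $\{S\ge t\}$ has null probability at least $e^{-n\mathcal K(v')/2-o(n)}$. Under $v$, the observed $S$ is below $t$ with probability tending to one, so the slope at $v$ is at most $\mathcal K(v')$. Optimality therefore requires
$$J(v')>J(v)\ \Longrightarrow\ \mathcal K(v')\ge\mathcal K(v).$$

Both functionals are linear, and $\mathcal K$ does not vanish on the space of directions $\{\xi:\sum\xi_i=\sum\xi_ix_i=0\}$. The implication forces $J$ to be a nonnegative multiple of $\mathcal K$ on that space. Thus $\varphi(x_i)=-c_1\log x_i+c_2x_i+c_3$ for all $i$, with $c_1\ge0$.

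The values at $1/2$, $1$ and $2$ determine the constants, so the formula holds for every $x>0$. If $c_1=0$, the statistic is constant and its slope is zero. ∎

### 3.4 Permutation test

When $p=q=0$, optimality can be kept without assuming normality under the null hypothesis. Let $\mathsf p^{\rm perm}$ be the proportion of rearrangements of $Z_1,\dots,Z_n$ for which $\mathfrak D_m$ is at least its observed value. This p-value is valid for every independent and identically distributed series.

**Theorem 5.** *Let $m\to\infty$ and $m=o(n)$. Under a Gaussian alternative whose spectral density and its inverse are bounded, $-2n^{-1}\log\mathsf p^{\rm perm}\to\mathcal K$ in probability.*

**Proof.** The upper bound follows from Theorem 2(b). For the lower bound, let $L=q_n/p_{\theta_*}$, and let $\bar L$ be its average over rearrangements of the argument.

Draw $\tilde Z$ from $P_{\theta_*}$, independently of $Z$. The empirical distributions of $Z$ and $\tilde Z$ converge to the same normal law in the quadratic Wasserstein distance. So some rearrangement of $\tilde Z$ is within $o(\sqrt n)$ of $Z$.

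Since $\log L$ is a constant plus a quadratic form of bounded operator norm, it follows that $\bar L(Z)\le e^{o(n)}\bar L(\tilde Z)$. Also $E\bar L(\tilde Z)=1$. Hence $\mathbb Q(\bar L\le e^{n\eta})\to1$ for each $\eta>0$.

Let $0<y<\mathcal K$, and let $\pi(Z)$ be the proportion of rearrangements with $\mathfrak D_m\ge nmy$. Both $\pi$ and $\bar L$ are symmetric functions, so
$$E_{\mathbb Q}\big[\pi\,1\{\bar L\le e^{n\eta}\}\big]\le e^{n\eta}E_{\theta_*}\pi=e^{n\eta}P_{\theta_*}(\mathfrak D_m\ge nmy).$$
By (10), $\mathsf p^{\rm perm}\le\pi(Z)$ eventually. Apply (4) and Markov's inequality, then let $\eta\downarrow0$ and $y\uparrow\mathcal K$. ∎

## 4 Illustrative example

Suppose a VAR(1) is fitted to the Gaussian moving average $Z_t=a_t-0.9a_{t-1}$. The limiting coefficient is $-0.497I$, which is assumed to lie in $\mathcal B$. The limiting residuals are $a_t-0.403a_{t-1}-0.448a_{t-2}$. This gives $\mathcal K\approx0.309k$ and $\rho\approx0.367\sqrt k$.

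The leading term in (12) is then about $1.19/\sqrt{kW}$. For $k=2$ and $m=30$, it is $0.15$ for Hosking's test and $0.21$ for the triangular weights. These numbers evaluate the asymptotic formula and are not simulated powers.

## 5 Concluding remarks

The advantage of $\mathfrak D_m$ over Hosking's test has two parts. Triangular weighting multiplies the log p-value by $\sqrt2$. Using the determinant multiplies it by a further factor of order $\sqrt m$, and against Gaussian alternatives no further first-order gain is possible.

Exact slopes concern small significance levels, so they do not rank the tests at 5% for a given $n$. For fitted models, the proofs use Gaussian innovations and the zero start-up convention of Section 1.

The case $m/n\to c>0$ is not settled here. Some restriction on $m$ is needed when $k\ge2$, because $T_m$ has rank at most $n+m$ and $\mathfrak D_m$ is infinite once $k(m+1)>n+m$. Every entry in Table 2 of Mahdi and McLeod (2012) in which Hosking's test is the more powerful has $m/n\ge0.4$.
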